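# On the price of non-stationarity in conditional quantile estimation for mixing spatial processes

Claude

*Autonomous unpublished manuscript*

*Sur le coût de la non-stationnarité dans l'estimation du quantile conditionnel de processus spatiaux mélangeants*

**Abstract.** We estimate a conditional quantile at one site of a random field on $\mathbb Z^N$. The conditional law is Hölder of order $s\le1$ in the covariate, pairs of covariates have bounded densities, and sets of $k$ and $l$ sites at distance $r$ have an $\alpha$-mixing coefficient $O((k+l)^\nu r^{-\mu})$, where $0\le\nu\le1$. For every $\mu>0$ we find the minimax rate in probability, both for strictly stationary fields and for locally identically distributed ones. The bounds match up to constants, except on a few lines in the $(\mu,\nu)$-plane, where a logarithmic factor remains. With suitable bandwidths, the estimator of Kanga, Hili and Dabo-Niang attains both rates. Identically distributed fields are polynomially harder than stationary ones exactly when $\nu<2/3$ and $\mu$ is below an explicit value.

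**Résumé.** Sous des conditions de Hölder, de densités jointes bornées et de mélange polynomial de poids $(k+l)^\nu$, $0\le\nu\le1$, nous déterminons la vitesse minimax en probabilité du quantile conditionnel, avec et sans stationnarité stricte, à un facteur logarithmique près dans quelques cas limites. À lois marginales identiques, les deux exposants diffèrent si et seulement si $\nu<2/3$ et $\mu$ est inférieur à un seuil explicite.

**Mathematical subject classification.** 62G05, 62C20, 62M30, 60G60.

## 1. Introduction

Spatial data from the environmental and earth sciences can seldom be regarded as strictly stationary. A common remedy is to assume only that nearby observations have nearly the same law, and to keep the usual mixing conditions. This note measures how much accuracy is lost in that exchange.

For stationary fields, conditional quantile estimators were studied by Hallin et al. [11], Dabo-Niang and Thiam [8] and Ould Abdi et al. [15]. Following the regression method of Dabo-Niang et al. [7], Kanga et al. [13] dropped stationarity and added a kernel on the sites. Their Theorem 3 states an $L^q$ bound with the stochastic term of independent data. It assumes mixing coefficients of order $\psi(k,l)r^{-\mu}$ with $\mu>4N$, where $\psi$ is a weight depending on the sizes of the two sets.

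Smaller exponents suffice in related stationary problems. El Machkouri [10] proved asymptotic normality of kernel density estimators under a condition which, for polynomial rates, reads $\mu>2N$. For time series, Johannes and Subba Rao [12] gave upper bounds at all polynomial rates. Deb and Mukherjee [9] showed that independent-data rates can survive non-summable $\beta$-mixing for large function classes.

The closest result to our question is due to Bradley [4]: a stationary field that is mixing with $\psi\equiv1$ is also mixing in the sense of maximal correlation. Variances are then bounded as for independent data, however slow the decay. This argument needs stationarity. For non-stationary fields, Bradley and Tone [5] add a maximal correlation hypothesis, while Chouaf and Liu [6] use a polynomial $\beta$-mixing condition without weight. We know of no minimax comparison of the two settings.

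We give such a comparison for $\psi(k,l)=(k+l)^\nu$, $0\le\nu\le1$, and every $\mu>0$, under Hölder and bounded-density assumptions. For example, take $\nu=0$, a square of side $n$ in $\mathbb Z^2$, a real covariate, Lipschitz regularity and $\mu=1/2$. The minimax rate is $n^{-2/3}$ for stationary fields and $n^{-1/4}$ for identically distributed fields. A gap occurs for some $\mu$ as long as $\nu<2/3$, and for no $\mu$ when $2/3\le\nu\le1$.

Section 2 presents the estimator, the assumptions and the results. Section 3 contains the proofs.

## 2. The kernel quantile estimator and its optimal rates

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathbb Z^N$. Distances between sites are taken in the maximum norm. For $n\ge2$, put $\mathcal I_n=\{1,\dots,n\}^N$ and $\hat n=n^N$. We fix $i_0\in\mathcal I_n$ and observe the field on $\mathcal O_n=\mathcal I_n\setminus\{i_0\}$.

Write $F_i^z$ for the conditional distribution function of $Y_i$ given $X_i=z$. For fixed $x\in\mathbb R^d$ and $\tau\in(0,1)$, the target is the $\tau$-quantile $t$ of $F_{i_0}^x$. The estimator of [13] is
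$$\hat t=\inf\{y:\hat F^x(y)\ge\tau\},\qquad \hat F^x(y)=\frac{\sum_{i\in\mathcal O_n}W_i\,K_3((y-Y_i)/h)}{\sum_{i\in\mathcal O_n}W_i},$$
where
$$W_i=K_1\Big(\frac{x-X_i}{b}\Big)K_2\Big(\frac{\|i-i_0\|}{n\rho}\Big),$$
with $0/0=0$ and $\inf\emptyset=+\infty$. Each of $K_1,K_2$ lies between two positive multiples of the indicator of the closed unit ball. The function $K_3$ is the continuous distribution function of a law on $[-1,1]$.

### 2.1. Assumptions

Fix $s\in(0,1]$, $\gamma\in(0,1]$, $\mu>0$, $\nu\in[0,1]$ and $L\ge1$. Let $\mathcal N_x$ be the closed unit ball centred at $x$. The letters $c,C$ denote positive constants depending only on the fixed parameters and the kernels.

**(A1)** Each $Z_i$ has a continuous density, and the density of $X_i$ lies in $[1/L,L]$ on $\mathcal N_x$.

**(A2)** $F^x_{i_0}$ is continuously differentiable, with derivative at least $1/L$ on $[t-1,t+1]$.

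**(A3)** For all sites $i,j$, all $z,z'\in\mathcal N_x$ and all $y$,
$$|F_i^z(y)-F_j^{z'}(y)|\le L\big\{\|z-z'\|^s+(\|i-j\|/n)^\gamma\big\}.$$

**(A4)** For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $L$.

**(A5)** For disjoint non-empty finite sets $E,E'\subset\mathbb Z^N$ and events $A\in\sigma(Z_i,i\in E)$, $A'\in\sigma(Z_i,i\in E')$,
$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le L\,(|E|+|E'|)^\nu\operatorname{dist}(E,E')^{-\mu}.$$

Let $\mathcal P_\gamma$ be the class of fields satisfying (A1)–(A5). We also allow $\gamma=\infty$. This means that all the $Z_i$ have the same law, that $1/\gamma=0$, and that terms with exponent $\gamma$ are deleted. Finally, $\mathcal P_{\rm st}\subset\mathcal P_\infty$ is the subclass of strictly stationary fields, for which we take $\gamma=\infty$.

**Remark 1.** These are uniform counterparts of the hypotheses of [13], where $s$ is called $b_1$. Assumption (A3) puts a rate on local identical distribution, and (A4) imposes the local dependence condition on all pairs. The case $\nu=0$ is the strongly mixing case of [13].

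### 2.2. Main results

Put $a=\mu/N$ and
$$\lambda=\begin{cases}\max\{2\nu,\ \nu+2a\}&\text{for }\mathcal P_{\rm st},\\ \max\{2\nu,\ \nu+2a,\ 2-\nu\}&\text{for }\mathcal P_\gamma.\end{cases}\tag{1}$$
We say that there is a *tie* if at least two of the listed terms attain the maximum. Define
$$\Theta=\max\Big\{2+\frac ds,\ \frac{\lambda+\nu d/s}{a}\Big\},\qquad \delta_n=\hat n^{-1/(\Theta+N/\gamma)}.\tag{2}$$
Below, $\mathcal P$ is either $\mathcal P_{\rm st}$ or $\mathcal P_\gamma$ with $\gamma\in(0,1]\cup\{\infty\}$, and $\lambda$ has the corresponding value. The first result applies to all estimators.

**Theorem 2.** *There are $L_0,c>0$ such that, for $L\ge L_0$ and $n\ge2$,*
$$\inf_{\tilde t}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(|\tilde t-t|\ge c\,\delta_n\big)\ge c,$$
*where $\tilde t$ ranges over the measurable functions of $(Z_i)_{i\in\mathcal O_n}$. In particular, the minimax $L^q$ risk is at least of order $\delta_n$ for every $q\ge1$.*

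The kernel estimator matches this bound.

**Theorem 3.** *Let $\ell_n=1$ if there is no tie, and $\ell_n=(\log 3n)^C$ otherwise. For $b\in(0,1]$, $\rho\in[1/n,1]$ and $h>0$, put*
$$\Delta=b^s+\rho^\gamma+h+(\hat n\rho^Nb^d)^{-1/2}+\ell_n\big((n\rho)^\mu b^{\nu d}\big)^{-1/\lambda}.$$
*Then*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P(|\hat t-t|>u)\le C\Delta/u,\qquad 0<u\le1.$$
*The choice $b=\delta_n^{1/s}$, $\rho=\delta_n^{1/\gamma}$, $h=\delta_n$ gives $\Delta\le5\ell_n\delta_n$.*

Comparing the two values of $\lambda$ isolates the effect of stationarity.

**Corollary 4.** *Let $L\ge L_0$ and*
$$\mu_1=N\nu\Big(1+\frac sd\Big),\qquad \mu_2=N\,\frac{(2-\nu)s+\nu d}{2s+d}.$$

*(i) The minimax rate in probability over $\mathcal P_\infty$ is slower than that over $\mathcal P_{\rm st}$ by a power of $n$ if and only if*
$$\nu<2/3\qquad\text{and}\qquad\mu<\min\{N(1-\nu),\mu_2\}.$$

*(ii) Put $\mu^*=\mu_1$ for $\mathcal P_{\rm st}$ and $\mu^*=\max(\mu_1,\mu_2)$ for $\mathcal P_\gamma$. If $\mu>\mu^*$, then $\hat t$ attains the independent-data rate $\hat n^{-1/(2+d/s+N/\gamma)}$ in probability, uniformly over the class. If $\mu<\mu^*$, no estimator does.*

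For these weights and for rates in probability, the exponent $4N$ of [13] can therefore be lowered to $\mu^*\le2N$, and no further. When $\nu=0$, the critical exponent is $0$ with stationarity and $2Ns/(2s+d)$ without it. When $\gamma$ is finite, Theorem 2 also shows that a uniform bound needs a spatial bias term, which the bound of [13] does not contain.

**Remark 5.** The three terms in (1) come from three examples: a weak shift common to the whole window, small rare clusters, and one very rare event affecting the whole window. Only the last requires non-stationarity.

The last two examples satisfy (A5) with the smaller weight $\min(|E|,|E'|)^\nu$. Both theorems therefore hold for that weight whenever $\lambda>2\nu$. This covers the weight in hypothesis (H7) of [13] for $\mu>N/2$.

## Conclusion

Under (A1)–(A5), the two-kernel estimator has the minimax exponent at every polynomial mixing rate. Giving up stationarity can change this exponent even when the marginal law is the same at all sites. The results are minimax statements, so the least favourable fields depend on $n$, and the bandwidths use the parameters of the class. We have not determined the logarithmic factor at ties, and we do not treat $\nu>1$ or matching upper bounds in $L^q$.

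## 3. Proofs

### Proof of Theorem 2

We use Le Cam's two-point method [17, Chapter 2]. Constants in this proof do not depend on $L$. Write
$$\delta=\delta_n,\quad b=\delta^{1/s},\quad p=b^d,\quad R=n\delta^{1/\gamma},\quad M=R^N=\delta^{-\Theta}.$$
Since $s\le1\le d$, we have $p\le\delta$. Call $\{i:\|i-i_0\|\le R\}$ the window. Put $w_i=(1-\|i-i_0\|/R)_+$ if $\gamma<\infty$, and $w_i=1$ otherwise. In both cases, every observed site with $w_i\neq0$ lies in the window.

*The two fields.* Let $P_0$ be the Gaussian law on $\mathbb R^{d+1}$ with mean $(x,0)$ and identity covariance. The first field is i.i.d. with law $P_0$. It belongs to all our classes for large $L$, and its quantile is $t_0=\Phi^{-1}(\tau)$.

Let $g$ be a smooth density on $\mathbb R^d$, supported in the unit ball, with $g(0)>0$. Let $\Psi$ be the smooth distribution function of a law on $[t_0+1,t_0+2]$. Let $P_1$ have density $p^{-1}g((z-x)/b)\Psi'(y)$. Then $\chi^2(P_1,P_0)\le C/p$. Bounding the Kullback divergence by $\chi^2$ and using Pinsker's inequality, we get, for $\theta_i\in[0,1]$,
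$$d_{TV}\Big(\bigotimes_{i\in E}\{(1-\theta_i)P_0+\theta_iP_1\},\,P_0^{\otimes E}\Big)^2\le \frac Cp\sum_{i\in E}\theta_i^2.\tag{3}$$

Let $(\Lambda_i)$ be a $[0,1]$-valued field, chosen below, with constant mean $\pi\ge\delta^2/2$. For a small constant $\varepsilon\le1/2$, set $\theta=\varepsilon p\delta/\pi\le1$. Given $\Lambda$, the second field has independent coordinates with laws
$$(1-\theta w_i\Lambda_i)P_0+\theta w_i\Lambda_iP_1.$$

*Assumptions (A1)–(A4).* The law of $Z_i$ is $(1-\varepsilon p\delta w_i)P_0+\varepsilon p\delta w_iP_1$. The density $f_i$ of $X_i$ therefore lies between two positive constants on $\mathcal N_x$, and
$$F_i^z=(1-\omega_i(z))\Phi+\omega_i(z)\Psi,\qquad \omega_i(z)=\frac{\varepsilon\delta w_i\,g((z-x)/b)}{f_i(z)}.$$
On $\mathcal N_x$, the function $\omega_i(z)$ is at most $C\varepsilon\delta$. Its Lipschitz constants are at most $C\delta/b$ in $z$ and $C\delta/R$ in $i$, and it does not depend on $i$ when $\gamma=\infty$. Hence
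$$|\omega_i(z)-\omega_j(z')|\le C\delta\big\{(\|z-z'\|/b)^s+(\|i-j\|/R)^\gamma\big\},$$
which gives (A3).

For small $\varepsilon$, the new quantile $t_1$ lies in $[t_0,t_0+1]$ and solves $(1-\omega_{i_0}(x))\Phi(t_1)=\tau$. Thus (A2) holds and
$$t_1-t_0\ge c\,\varepsilon\delta.\tag{4}$$
Given $\Lambda$, the density of $X_i$ is at most $1+C\theta\Lambda_i/p$. Since $\mathbb E(\theta\Lambda_i/p)^2\le\varepsilon^2\delta^2/\pi\le1$, the Cauchy–Schwarz inequality gives (A4).

*Choice of $\Lambda$ and assumption (A5).* For $A,A'$ as in (A5), conditional independence gives
$$D:=|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|=\big|\operatorname{cov}\big(\mathbb P(A\mid\Lambda),\mathbb P(A'\mid\Lambda)\big)\big|.$$
By coupling, replacing $\Lambda$ by $\Lambda'$ changes $\mathbb P(A\mid\Lambda)$ by at most $\theta\sum_{i\in E}|\Lambda_i-\Lambda_i'|$. We shall also use $\min(1,y)\le y^\nu$ for $y>0$.

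If $\Theta=2+d/s$, take $\Lambda\equiv1$. The field is independent. By (3), the squared total variation distance between the two samples is at most $C\varepsilon^2Mp\delta^2=C\varepsilon^2\le1/4$.

Otherwise $M^ap^\nu\delta^\lambda=1$. For $r>0$, let $\Lambda_i^{(r)}$ be the indicator that a Poisson process of intensity $1/M$ on $\mathbb R^N$ has a point within distance $r/2$ of $i$. This field is stationary, has mean $1-e^{-r^N/M}$, and is independent on sets at distance greater than $r$. There are three cases.

1. If $\lambda=2\nu$, take $\Lambda=\Lambda^{(R)}$. Then $\theta\le2\varepsilon p\delta$. Applying (3) on $E$ and on $E'$ gives $D\le C\varepsilon^2p\delta^2(|E|+|E'|)$. For small $\varepsilon$,
$$D\le(p\delta^2)^\nu(|E|+|E'|)^\nu=R^{-\mu}(|E|+|E'|)^\nu.$$

2. If $\lambda=\nu+2a$, take $\Lambda=\Lambda^{(r)}$ with $r^N=M\delta^2$. Comparison with $\Lambda'\equiv0$ gives $D\le\theta\pi|E|\le p\delta|E|$, so
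$$D\le(p\delta)^\nu|E|^\nu=r^{-\mu}|E|^\nu.$$

3. If $\lambda=2-\nu$ and $\mathcal P=\mathcal P_\gamma$, put $\pi=\delta^2$. On the window, let all the $\Lambda_i$ equal one Bernoulli variable of mean $\pi$. Elsewhere, let $\Lambda_i=\pi$. Then $D=0$ if $\operatorname{dist}(E,E')>2R$, and in general
$$D\le\pi\min(1,\theta|E|)\le p^\nu\delta^{2-\nu}|E|^\nu=R^{-\mu}|E|^\nu.$$

In each case (A5) holds for $L\ge2^\mu$. If $\gamma=\infty$, all these fields are identically distributed, and all except that of case 3 are strictly stationary.

In cases 1–3, $\Lambda$ vanishes on the window with probability at least $\min\{e^{-3^N},1-\delta_2^2\}>0$. On this event, the sample is i.i.d. with law $P_0$. The two sample laws are thus always at total variation distance at most $1-c$. Together with (4), this proves the theorem. ∎

### Proof of Theorem 3

The proof rests on Lemma 6 below. Put $M=\hat n\rho^N$, $p=b^d$, and
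$$V(y)=\sum_{i\in\mathcal O_n}W_i\{K_3((y-Y_i)/h)-\tau\}.$$
The sites within distance $n\rho$ of $i_0$ form a cube of at most $3^NM$ sites, of which at least $M/2$ are observed. By (A1) and (A4),
$$\sum_i\mathbb EW_i\ge cMp,\qquad \mathbb EW_i\le Cp,\qquad \mathbb EW_iW_j\le Cp^2\quad(i\ne j).$$
Apply Lemma 6 to constant multiples of $W_i$ and of $W_iK_3((y-Y_i)/h)$. For every $y$,
$$\mathbb E|V(y)-\mathbb EV(y)|\le CMp\Delta.\tag{5}$$

We may assume $2L^2\Delta\le u\le1$. On $\{W_i\neq0\}$, assumptions (A2) and (A3) give
$$\mathbb E\Big[K_3\Big(\frac{t+u-Y_i}h\Big)\,\Big|\,X_i\Big]\ge F_i^{X_i}(t+u-h)\ge\tau+\frac{u-h}L-L(b^s+\rho^\gamma)\ge\tau+\frac u{2L}.$$
Thus $\mathbb EV(t+u)\ge cuMp$. In the same way, $\mathbb EV(t-u)\le-cuMp$.

Now $\hat t>t+u$ implies $V(t+u)\le0$, even if all the weights vanish. Likewise, $\hat t<t-u$ implies $V(t-u)\ge0$. Markov's inequality and (5) give the probability bound.

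For the stated bandwidths, $M=\delta_n^{-\Theta}$ and $p=\delta_n^{d/s}$. By (2), each term of $\Delta$ is at most $\ell_n\delta_n$. ∎

### Proof of Corollary 4

The two values of $\Theta$ differ exactly when
$$2-\nu>\max\{2\nu,\nu+2a\}\qquad\text{and}\qquad 2-\nu+\nu d/s>a(2+d/s).$$
These are the conditions in (i).

Next, $\Theta=2+d/s$ if and only if $\lambda+\nu d/s\le a(2+d/s)$. For the three terms of (1), this inequality reads $\mu\ge N\nu$, $\mu\ge\mu_1$ and $\mu\ge\mu_2$. The first follows from the second. If $\mu>\mu^*$, the relevant inequalities are strict, so the last term of $\Delta$ is $o(\delta_n)$ even at a tie. This proves (ii). ∎

### Two lemmas

**Lemma 6.** *Assume (A5), and let $M\ge1$ and $0<p\le1$. Let $\eta_i\in[0,1]$ be $\sigma(Z_i)$-measurable and vanish outside a cube of at most $M$ sites. Suppose that $\mathbb E\eta_i\le p$ and $\mathbb E\eta_i\eta_j\le p^2$ for $i\neq j$. Take $\lambda$ from the second line of (1), or from the first if $Z$ is strictly stationary. Put $B=1$ if there is no tie, and $B=(\log3M)^{\mu+13}$ otherwise. Then*
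$$\mathbb E\Big|\sum_i(\eta_i-\mathbb E\eta_i)\Big|\le CMp\,\delta,\qquad\text{where }\ \delta=(Mp)^{-1/2}+\Big(\frac B{M^ap^\nu}\Big)^{1/\lambda}.$$

Stationarity enters the proof only through the next lemma, which bounds many covariances at once. We prove it first. The use of distant translates comes from Bradley [4], and random splitting of the index set goes back at least to [3].

**Lemma 7.** *Let a field $(\zeta_i)_{i\in\mathbb Z^N}$ satisfy (A5) with $\beta>0$ in place of $L$. Let $i_1,j_1,\dots,i_k,j_k$ be distinct sites. Let $f_l$ and $g_l$ be indicators of events in $\sigma(\zeta_{i_l})$ and $\sigma(\zeta_{j_l})$, and put $S=\sum_l\mathbb E(f_l+g_l)$. For every $\phi\in(0,1]$,*
$$\sum_{l=1}^k|\operatorname{cov}(f_l,g_l)|\le C\Big(S+\frac1\phi\Big)\big\{\beta(\phi k)^\nu H_k\big\}^{1/3},\qquad H_k=\sum_{w=1}^kw^{-a-\nu},$$
*where $C$ depends only on $N$ and $\mu$. If $\zeta$ is strictly stationary, one may take $H_k=1$.*

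**Proof of Lemma 7.** Put $\alpha_0=\beta(\phi k)^\nu$, $\vartheta=\alpha_0H_k$ and $\bar S=1+\phi S$. The left side is at most $S$, so we may assume $\vartheta\le1$.

Let $e_l\in\{-1,0,1\}$ be i.i.d. symmetric variables, independent of $\zeta$, with $\mathbb P(e_l\neq0)=\phi$. Call $i_l$ *active* if $|e_l|f_l=1$, and let $W$ be the number of active sites.

*Step 1: the tail of $W$.* We claim that, for integers $w\geq1$,
$$\mathbb P(W\ge w)\le C\min\{1,(\bar S/w)^2\}+C\alpha_0w^{-a-\nu}.\tag{6}$$
This is trivial for $w<2^{N+3}$. Otherwise, tile $\mathbb Z^N$ by cubes of side $r=\lfloor(w2^{-N-3})^{1/N}\rfloor$, and sort the tiles into their $2^N$ parity classes. Distinct tiles of one class are at distance greater than $r$. If $W\ge w$, some class contains at least $w2^{-N}$ active sites.

Fix a class, and let $W'$ be its number of active sites. Colour its tiles red or blue by fair coins, and mark each site independently with probability $1/w$. Let $\mathcal E$ be the event that each colour contains a marked active site.

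Condition on a set of active sites with $W'\ge w2^{-N}$. The number of red active sites has mean $W'/2$ and variance at most $r^NW'/4\le W'^2/32$. With probability at least $1/2$, both colours therefore contain at least $W'/4$ active sites. It follows that
$$\mathbb P(\mathcal E)\ge c\,\mathbb P(W'\ge w2^{-N}).$$

To bound $\mathbb P(\mathcal E)$ from above, condition on the colours, the marks and $(e_l)$. Let $E$ and $E'$ be the sets of red and of blue marked sites $i_l$ with $e_l\neq0$. By the mixing condition, the conditional probability of $\mathcal E$ is at most
$$\Big(\sum_{i_l\in E}\mathbb Ef_l\Big)\Big(\sum_{i_l\in E'}\mathbb Ef_l\Big)+\beta(|E|+|E'|)^\nu r^{-\mu}.$$
Given the colours, the two sums are independent. Since $\nu\le1$, Jensen's inequality yields
$$\mathbb P(\mathcal E)\le(\phi S/w)^2+\beta(\phi k/w)^\nu r^{-\mu}.$$
Summing over the classes proves (6).

If $\zeta$ is stationary, we first translate each pair $(i_l,j_l)$ by its own vector. This changes neither $S$ nor $\operatorname{cov}(f_l,g_l)$. Place the pairs so far apart that $\sum_{l\ne l'}|\operatorname{cov}(f_l,f_{l'})|\le1$, and likewise for the $g_l$. Then $\mathbb EW^2\le\phi S+(\phi S)^2+1\le\bar S^2$, so (6) holds without its last term.

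*Step 2: summing the covariances.* Let $\varsigma_l\in\{-1,1\}$ be the sign of $\operatorname{cov}(f_l,g_l)$. Put $U=\sum e_lf_l$ and $U'=\sum e_l\varsigma_lg_l$. Then
$$\mathbb E\operatorname{cov}(U,U'\mid e)=\phi\sum_l|\operatorname{cov}(f_l,g_l)|.$$
Rio's inequality [16] states that $|\operatorname{cov}(U,U')|\le2\int_0^{2\alpha}Q_UQ_{U'}$. Here $\alpha$ is the mixing coefficient of the two variables, and $Q_U$ is the decreasing rearrangement of $|U|$. For any $z>0$, the right side is at most
$$4\alpha z+\mathbb E(U^2-z)_++\mathbb E(U'^2-z)_+.$$
We apply this conditionally on $e$. The conditional mixing coefficient has expectation at most $\beta(2\phi k)^\nu\le2\alpha_0$.

Given $\zeta$ and $(|e_l|)$, the variable $U$ is a sum of $W$ independent signs. Its second moment is $W$ and its fourth is at most $3W^2$. Since $(y-z)_+\le y^2/(4z)$, the bound (6) gives
$$\mathbb E(U^2-z)_+\le\mathbb E\min(W,W^2/z)\le2\sum_{w=1}^k\min\{1,\sqrt{w/z}\}\,\mathbb P(W\ge w)\le C\frac{\bar S^{3/2}}{\sqrt z}+C\vartheta.$$
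The same holds for $U'$. Taking $z=\bar S\vartheta^{-2/3}$, we obtain $\phi\sum_l|\operatorname{cov}(f_l,g_l)|\le C\bar S\vartheta^{1/3}$. ∎

**Proof of Lemma 6.** We merge boxes two at a time and follow a truncated second moment. Recursions over boxes separated by gaps also appear in [14] and [2]. Here we evaluate each box sum on a random subsample, whose size depends on the threshold being tested, in order to keep the weight in (A5) small.

We may assume $\delta\le1$, since the left side is at most $2Mp$. Keeping $\delta$ and $B$ fixed, enlarge $M$ by a factor at most $2^N$ so that $M^{1/N}$ is a power of $2$. Then
$$Mp\delta^2\ge1,\qquad M^ap^\nu\delta^\lambda\ge B.\tag{7}$$

Let $Z'$ be an independent copy of $Z$, let $\eta_i'$ be the corresponding copy of $\eta_i$, and put $\xi_i=\eta_i-\eta_i'$. By Jensen's inequality, it suffices to bound $\mathbb E|\sum\xi_i|$. Conditioning on $Z'$ shows that $(Z,Z')$ satisfies (A5) with constant $2L$. This field is stationary if $Z$ is.

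*Step 1: the scales.* Define $J$ by $2^J\le\delta^{-2}<2^{J+1}$. For $1\le j\le J$ and $k=2^j$, put
$$\vartheta_j=\frac{k^{a-\nu/2}H_k}{M^ap^\nu\delta^{2\nu}},$$
with $H_k=1$ in the stationary case. Let $\lambda'$ be the maximum in (1) with the term $2\nu$ omitted. By (7),
$$\vartheta_j\le CB^{-1}\delta^{\lambda-2\nu}k^{(\lambda'-2\nu)/2},$$
with an extra factor $j$ when $a+\nu=1$ in the non-stationary case.

If there is no tie, there are two possibilities. Either $\lambda=\lambda'>2\nu$ and $\vartheta_j\le C(k\delta^2)^{(\lambda-2\nu)/2}$, or $\lambda=2\nu>\lambda'$ and $\vartheta_j\le Cjk^{-(2\nu-\lambda')/2}$. At a tie, $\vartheta_j\le CJ/B$ and $J\le C\log3M$. In all cases $\sum_j\vartheta_j^{1/(\mu+12)}\le C$. We can therefore choose $c$ so that
$$\epsilon_j=c\,\vartheta_j^{1/(\mu+12)}\qquad\text{satisfies}\qquad\sum_j\epsilon_j\le\frac1{2N}.\tag{8}$$

*Step 2: the boxes.* At level $0$, tile $\mathbb Z^N$ by cubes of $M$ sites. Obtain each further level by halving all boxes along a common longest side. A box of level $j$ has $m=M/k$ sites, and its sides are at least $m^{1/N}/2$.

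The *core* of such a box is obtained by deleting the first $\lfloor\epsilon_j\ell\rfloor$ layers in each direction, where $\ell$ is the side in that direction. Index the boxes of level $j$ by $\mathbb Z^N$. Two cores whose indices are at distance $r\ge1$ are at distance at least $\epsilon_jrm^{1/N}/2$.

Let $\mathcal C$ be the set of sites that lie in a core at every level $1,\dots,J$. It is periodic, and its density is at least $1/2$ by (8). Averaging $\sum_{i\in\mathcal C+z}\xi_i$ over the $M$ translations $z$ gives this density times $\sum\xi_i$. For each $z$, the support of $\xi$ meets at most $2^N$ translated cubes of level $0$. By the triangle inequality, we may assume that $\xi$ vanishes outside $\mathcal C\cap Q_0$, where $Q_0$ is one cube of level $0$.

For each of the $k$ boxes $Q\subset Q_0$ of level $j$, put
$$A_Q=\frac1{Mp\delta}\sum_{i\in Q}\xi_i,\qquad U_Q=\frac1{Mp\delta}\sum_{i\in Q}|\xi_i|.$$
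We have $\mathbb E\xi_i^2\le2p$, $\mathbb E|\xi_i\xi_{i'}|\le4p^2$ for $i\neq i'$, and $mp\ge1$. Hence
$$\mathbb EA_Q^2\le\mathbb EU_Q^2\le6/(k\delta)^2.\tag{9}$$

*Step 3: the recursion.* Let $G(y)=y^2/2$ for $|y|\le1$, and $G(y)=|y|-1/2$ otherwise. Put $\Sigma_j=\sum_Q\mathbb EG(A_Q)$, the sum being over the boxes of level $j$ in $Q_0$. By (9), $\Sigma_J\le6$. We shall prove that
$$\Sigma_{j-1}\le\Sigma_j+C\epsilon_j(1+\Sigma_j).\tag{10}$$
With (8), this gives $\mathbb E|A_{Q_0}|\le\Sigma_0+1/2\le C$, which is the lemma.

For $u\ne0$, let $I_u(y)=\mathbf 1\{y/u>1\}$. Since $G''=\mathbf 1_{[-1,1]}$ almost everywhere,
$$G(y+y')-G(y)-G(y')=\iint_{|u+v|\le1}\operatorname{sgn}(uv)I_u(y)I_v(y')\,du\,dv.$$
Replacing the strip by the square $[-1,1]^2$ removes only points with $uv<0$ and adds only points with $uv>0$. The integral is therefore at most $G'(y)G'(y')$, where $G'(y)=\int_{-1}^1\operatorname{sgn}(u)I_u(y)\,du$. By symmetry, $\mathbb EG'(A_Q)=0$. Consequently,
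$$\Sigma_{j-1}-\Sigma_j\le\iint_{[-1,1]^2}\Gamma(u,v)\,du\,dv,\qquad \Gamma(u,v)=\sum_{(Q,Q')}\big|\operatorname{cov}\big(I_u(A_Q),I_v(A_{Q'})\big)\big|.$$
The last sum runs over the $k/2$ pairs of boxes that merge at level $j-1$.

Write $\epsilon=\epsilon_j$ and $S(u)=\sum_Q\mathbb EI_u(A_Q)$. Then
$$\int_{-1}^1|u|S(u)\,du\le\Sigma_j,\qquad\Gamma(u,v)\le\min\{S(u),S(v)\}.$$
The regions $|v|<\epsilon|u|$ and $|u|<\epsilon|v|$ thus contribute at most $4\epsilon\Sigma_j$.

*Step 4: subsampling.* Fix $(u,v)$ in the remaining region. Put
$$\kappa=\epsilon^2\le\tfrac14,\qquad\phi=\min(|u|,|v|)^{3/2},\qquad\omega=\kappa^3\phi\,\delta\sqrt k,\qquad\pi=\min\{1,(Mp\delta\omega)^{-1}\}.$$
Retain each site of $\mathbb Z^N$ independently with probability $\pi$, and let
$$\hat A_Q=\frac1{\pi Mp\delta}\sum_{i\in Q,\ i\text{ retained}}\xi_i.$$
If $\pi=1$, then $\hat A_Q=A_Q$. Otherwise, given $(Z,Z')$, the difference $\hat A_Q-A_Q$ is a sum of independent centred terms bounded by $\omega$, with total variance at most $\omega U_Q$.

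By Bennett's inequality [1], a sum of independent centred terms bounded by $\omega'$, with variance at most $V$, has absolute value at least $y$ with probability at most $2(eV/(\omega'y))^{y/\omega'}$. Take $y=\kappa|u|$ and $\omega'=y/2\ge\omega$. Using (9),
$$\sum_Q\mathbb P\big(|\hat A_Q-A_Q|\ge\kappa|u|\big)\le\frac{C\omega^2}{\kappa^4u^4k\delta^2}\le\frac{C\kappa^2}{|u|}.$$
If $I_u(\hat A_Q)\ne I_u(A_Q)$, then $u$ lies between $A_Q$ and $\hat A_Q$. Therefore
$$\sum_Q\mathbb P\big(I_u(\hat A_Q)\ne I_u(A_Q)\big)\le R(u):=\sum_Q\mathbb P\big(|A_Q-u|\le\kappa|u|\big)+\frac{C\kappa^2}{|u|}.\tag{11}$$
The same bound holds with $v$ in place of $u$.

For real $y$, the set $\{u\in[-1,1]:|y-u|\le\kappa|u|\}$ is empty if $|y|>2$. Otherwise, the integral of $|u|$ over it is at most $C\kappa y^2$. Hence
$$\int_{-1}^1|u|R(u)\,du\le C\kappa(1+\Sigma_j).\tag{12}$$

*Step 5: applying Lemma 7.* For every box $Q$ of level $j$ in $\mathbb Z^N$, let $\zeta_Q$ record the relative positions of the retained sites in its core, together with the values of $(Z,Z')$ at those sites. For $Q\subset Q_0$, the variable $\hat A_Q$ is a function of $\zeta_Q$. The field $\zeta$ is stationary if $Z$ is.

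Consider two events depending on disjoint families of boxes. Their conditional probabilities given the retained set are independent. Their conditional covariance is bounded by (A5), applied to the retained sites in the cores. By Jensen's inequality and the separation of the cores, $\zeta$ satisfies (A5) with constant
$$\beta=C(\pi m)^\nu\epsilon^{-\mu}m^{-a}.$$
Since $\phi\pi M\le(\kappa^3p\delta^2\sqrt k)^{-1}$, the choice (8) gives
$$\beta(\phi k)^\nu H_k\le C\epsilon^{-\mu-6}\vartheta_j\le C\kappa^3.$$

Apply Lemma 7 to the indicators $I_u(\hat A_Q)$ and $I_v(\hat A_{Q'})$. By (11), the sum of their expectations is at most $S(u)+S(v)+R(u)+R(v)$. Returning to the original indicators changes the sum of absolute covariances by at most $R(u)+R(v)$. Thus
$$\Gamma(u,v)\le\Xi(u)+\Xi(v),\qquad \Xi(u)=C\big\{R(u)+\kappa S(u)+\kappa|u|^{-3/2}\big\}.$$
The remaining region is symmetric in $u$ and $v$, and its section at $u$ has length at most $2|u|/\epsilon$. By (12), it contributes at most
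$$\frac4\epsilon\int_{-1}^1|u|\,\Xi(u)\,du\le\frac{C\kappa}\epsilon(1+\Sigma_j)=C\epsilon(1+\Sigma_j).$$
This proves (10). ∎
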